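# Learning Large-Margin Classifiers from Horn Constraints: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with rules such as $P\to Q$ can satisfy them through a shortcut, by rejecting their premises. We study the computational cost of fitting rules and labels together on unseen data. Suppose that a linear classifier with margin $\gamma$ satisfies every example of an arbitrary distribution over labels and Horn rules of bounded size. For each fixed $\varepsilon$, we learn a classifier, not necessarily linear, that violates at most an $\varepsilon$ fraction of the distribution, in time $d\,(1/\gamma)^{O(\log(1/\gamma))}$. Standard techniques need time exponential in a power of $1/\gamma$. Our dual variables are polynomials in the model's weights, and a prediction is read from a game between two of them.

For rules with one premise, the exponent of the running time is nearly linear in $1/\varepsilon$. This is essentially optimal if learning with errors (LWE) is nearly exponentially hard. Under subexponential LWE, we also determine exactly which finite Boolean constraint languages allow time quasi-polynomial in both $1/\gamma$ and $1/\varepsilon$.

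## 1 Introduction

Logical constraints can supervise a classifier where labels are missing. Li et al. (2023) illustrate this with handwritten digits. No 6 is labeled, but an image whose rotation is a 9 must be a 6. They observe that common logic losses satisfy this rule by falsifying its premise, and they call this *shortcut satisfaction*. Their remedy attaches trainable dual variables to the logical connectives. Their convergence analysis concerns stationary points. It leaves open whether an efficient method can be guaranteed to fit both the rules and the labels.

The question is difficult even for linear classifiers and noise-free data. An implication between two predictions is a nonconvex condition on the weights. Reasoning on the training set does not resolve it, because the rules may form long chains in the population although no input occurs twice in the sample. Searching all weights after a random projection takes time $\exp(\tilde O(\gamma^{-2}))$. Approximating the threshold by a polynomial, as in agnostic learning (Shalev-Shwartz et al., 2011), costs $\exp(\tilde O(\gamma^{-1}))$.

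Rational functions approximate a threshold with degree only $O(\log(1/\gamma))$. However, each rule then has its own denominator, which depends on the unknown weights, so the inequalities for successive rules cannot be added. We overcome this by letting *the dual variables be polynomials in the weights*. To classify an input, one player proposes a multiplier and an opponent proposes another. The first can carry the denominators of the rules that led to this input. The second accounts for the denominators of all rules that may follow. The value of this game propagates along rules that the learner has never seen.

We make three contributions. All concern noise-free data with a margin, and the learner may output any classifier.

1. We give a quasi-polynomial approximation scheme for Horn constraints under every distribution (Theorem 2). It extends to ReLU networks of fixed size and bounded weights (Corollary 2).
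2. For implications, we show that the exponent $1/\varepsilon$ cannot be replaced by a smaller power, assuming nearly exponential hardness of LWE (Theorem 3).
3. Assuming subexponential hardness of LWE, we show that a finite Boolean language with labels is learnable in time quasi-polynomial in all parameters exactly when it is *one-sided* (Theorem 4).

## 2 Logic to Polynomial Translation

### 2.1 Logical Constraints

An *atom* is a vector $x$ in the unit ball of $\mathbb R^d$. It is true under a weight vector $w$ if $w\cdot x>0$. Several predicates can be represented by separate blocks of coordinates. An *example* is a Horn clause
$$x_1\wedge\dots\wedge x_r\to y,\qquad 0\le r\le k,$$
whose head $y$ is an atom or the false symbol $\bot$. It is a *positive label* if $r=0$, a *denial* if $y=\bot$, and a *rule* otherwise. A denial with $r=1$ is a negative label.

A distribution $\mathcal D$ on examples is *$\gamma$-realizable* if some $w^*$ with $\|w^*\|\le1$ almost surely satisfies the example and has $|w^*\cdot x|\ge\gamma$ on all its atoms. The atoms of an example may be arbitrarily dependent.

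A classifier $f$ maps single atoms to $\{0,1\}$. Its *error* is the probability that it violates an example from $\mathcal D$. A learner receives independent examples and must achieve error at most $\varepsilon$ with probability at least $0.9$. Time bounds cover both training and one evaluation of $f$. Throughout, $\gamma,\varepsilon\le1/2$, and $\log$ has base two.

The construction has an integer depth parameter $L\ge1$. For $k\ge1$, put
$$b_0=0,\qquad b_{i+1}=k(b_i+1),\qquad J=b_{L+1}=k+k^2+\dots+k^{L+1},$$
$$\delta=\frac1{6J},\qquad \theta_i=3\delta b_i .$$
Then $\theta_{i+1}=k\theta_i+3k\delta$ and $\theta_{L+1}=1/2$. In this section, atoms and weights lie in the unit ball of $\mathbb R^n$. Section 3 makes $n$ small.

### 2.2 Constraint Translation

**(A) Atoms.** We use a form of Newman's (1964) rational approximation.

**Lemma 1.** *For $\gamma,\delta\in(0,1/2]$ there is an explicit univariate polynomial $p$ of degree $\Delta=O(\log\frac1\gamma\log\frac1\delta)$, whose coefficients have $\ell_1$ norm $\|p\|_1\le(1/\gamma)^{O(\Delta)}$, with the following property. Let*
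$$e(t)=p(-t)^2,\qquad q(t)=1+p(t)^2+p(-t)^2,\qquad u=e/q .$$
*Then $u\le\delta$ on $[\gamma,1]$ and $u\ge1-\delta$ on $[-1,-\gamma]$.*

For an atom $x$, define polynomials in $w$ by $e_x=e(w\cdot x)$ and $q_x=q(w\cdot x)$. Set $e_\bot=q_\bot=1$. The ratio $u_x=e_x/q_x\in[0,1]$ approximates the indicator that $x$ is false.

**(B) Dual variables.** Let $\bar w=(1,w)$ and $K=1+2\|p\|_1^2$. The *multipliers of order $j$* are the polynomials
$$\mathcal P_j=\Big\{\,1+\big\langle \bar w^{\otimes j\Delta},\,G\,\bar w^{\otimes j\Delta}\big\rangle\ :\ G\succeq0,\ \operatorname{tr}G\le K^j-1\Big\}.$$
These sets are compact and convex. Their members are at least $1$ at every $w$.

**(C) Clauses.** For an example $c=(x_1\wedge\dots\wedge x_r\to y)$, define the polynomial
$$g_c=\frac1\delta\,q_y\Big(\prod_{j=1}^rq_{x_j}\Big)\Big(\sum_{j=1}^r u_{x_j}-u_y+3k\delta\Big).$$

**Lemma 2.** *We have $1\in\mathcal P_j\subseteq\mathcal P_{j+1}$, $\ \mathcal P_i\mathcal P_j\subseteq\mathcal P_{i+j}$ and $q_x\in\mathcal P_1$. If $w^*$ satisfies $c$ with margin $\gamma$, then $g_c(w^*)\ge1$.*

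We replace the unknown weights by a linear functional $\Lambda$ on polynomials of degree at most $2\Delta(J+k+2)$. Say that $\Lambda$ *certifies* a polynomial $g$ if
$$\Lambda(Ag)\ge1\qquad\text{for all }A\in\mathcal P_{J+1}. \tag{1}$$
This is a convex condition on $\Lambda$. By Lemma 2, evaluation at $w^*$ certifies the constant $1$, and it certifies $g_c$ for almost every example $c$.

### 2.3 The Propagation Property

A functional satisfying (1) need not come from any distribution over weights. We can still extract classifiers from it. For $0\le i\le L+1$, let
$$\pi_{x,i}=\frac{\theta_iq_x-e_x}{\delta},\qquad v_i(x)=\max_{A\in\mathcal P_{b_i}}\ \min_{B\in\mathcal P_{J-b_i}}\ \Lambda(AB\,\pi_{x,i}). \tag{2}$$

**Theorem 1.** *Suppose that $\Lambda$ certifies $1$, and let $0\le i\le L$.*

*(a) If $v_i(x)\ge0$, then $v_{i+1}(x)\ge1$.*

*(b) Suppose that $\Lambda$ certifies $g_c$ for $c=(x_1\wedge\dots\wedge x_r\to y)$, and that $v_i(x_j)\ge0$ for every $j$. Then $v_{i+1}(y)\ge1$.*

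*(c) We have $v_{i+1}(\bot)<0$.*

*Remarks.* The score $v_i(x)$ depends only on $\Lambda$ and the single atom $x$. Applying a rule transfers part of the degree budget from the minimizing player to the maximizing player. The gap between $0$ and $1$ lets us compute the scores approximately. The proofs for this section are in Appendix A.

## 3 The Learning Framework

### 3.1 Optimization Procedure

Let $\eta\in(0,1/2]$ be a tolerance and $C$ a sufficiently large absolute constant. Put
$$\kappa=J\log J\,\log(1/\gamma),\qquad n=\lceil C(J/\gamma)^6\log(1/\eta)\rceil .$$
We use Section 2 in dimension $n$ with margin $\gamma/8$. Polynomials and functionals are identified with vectors in the monomial basis. Appendix B gives a number $N=n^{O(\kappa)}$ that bounds the dimension of this space and the norms of all polynomials used.

**Algorithm 1.**

1. Draw $\Pi\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries. In both training and prediction, replace each atom $x$ by $\Pi x/\max(2,\|\Pi x\|)$. Set $\Lambda=0$.
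2. Draw an example $c$. For each $g\in\{1,g_c\}$, find $A\in\mathcal P_{J+1}$ that minimizes $\Lambda(Ag)$ up to additive error $1$. If one of these two pairs has $\Lambda(Ag)\le2$, update $\Lambda\leftarrow\Lambda+Ag$ for one such pair.
3. Repeat step 2 until $\rho=\lceil\eta^{-1}\ln(300N^3)\rceil$ consecutive examples cause no update. Abort if there are more than $2N^3$ updates.
4. For $1\le i\le L+1$, define $f_i(x)$ as follows. Compute $v_i(x)$ deterministically to accuracy $1/4$, and output $1$ exactly when the result is at least $1/2$.

Step 2 is a perceptron update whose dual variable is found by an eigenvalue computation. Step 4 solves a semidefinite program.

### 3.2 Guarantees

**Theorem 2.** *Let $\mathcal D$ be $\gamma$-realizable, with at most $k$ premises per example. Algorithm 1 runs in time $d\,\eta^{-2}(J/\gamma)^{O(\kappa)}$. With probability at least $0.95$, it returns $f_1\le\dots\le f_{L+1}$ for which there is a set $\mathcal G$ of examples, with $\mathcal D(\mathcal G)\ge1-\eta$, such that:*

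*(i) every label and denial in $\mathcal G$ is satisfied by all of $f_1,\dots,f_L$;*

*(ii) for $i\le L$, if $f_i$ accepts all premises of a rule in $\mathcal G$, then $f_{i+1}$ accepts its head. Hence at most one of $f_1,\dots,f_L$ violates that rule.*

*Consequently, error $\varepsilon$ can be achieved in time*
$$d\cdot\exp\!\Big(O\big(\tfrac1\varepsilon\,\log\tfrac1\varepsilon\,\log\tfrac1\gamma\,\log\tfrac1{\gamma\varepsilon}\big)\Big)\quad\text{if }k=1,$$
$$d\cdot\exp\!\Big(k^{O(1/\varepsilon)}\log^2\tfrac1\gamma\Big)\quad\text{if }k\ge2 .$$

*Remarks.* For halfspaces on the Boolean cube with polynomially bounded integer weights, and fixed $k$ and $\varepsilon$, the time is $d^{O(\log d)}$.

The case $k=1$ already contains the problem of learning an intersection $h_1\wedge h_2$ of two halfspaces. A positive point supplies two labels, and a negative point supplies the implication $h_1\to\neg h_2$. Our dependence on $\gamma$ matches the bound of Klivans and Servedio (2008) for this special case.

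The next statement describes the sense in which shortcuts are excluded. A *derivation* of $x$ is a tree of examples. Its root has head $x$, the children of each rule derive that rule's premises, and its leaves are positive labels. A single label has depth one.

**Corollary 1.** *Let a random atom $x$ come with a random derivation of depth at most $i\le L$. Suppose that for every set $\mathcal S$ of examples, the expected number of nodes in $\mathcal S$ is at most $C_0\,\mathcal D(\mathcal S)$. On the success event of Theorem 2, $\Pr[f_i(x)=0]\le C_0\eta$.*

The learner does not need to see these derivations. One of $f_i,\dots,f_L$ has both this property and error at most $\eta+1/(L-i+1)$. We make no claim about atoms whose truth the data leave undetermined.

Since only $\log(1/\gamma)$ enters the exponent, the result also survives the passage to small networks.

**Corollary 2.** *Fix $k$, $\varepsilon$, a number of units, and a bound on each unit's weight norm and bias. Consider Horn examples whose atoms say "input $x$ has class $c$", with $\|x\|\le1$. Suppose that a ReLU network within these bounds satisfies all examples, and that its largest logit leads the others by at least $\gamma$ on all their inputs. Then error $\varepsilon$ can be achieved in time $\exp(\operatorname{polylog}(d/\gamma))$ by a predictor that outputs one class or abstains. An abstention makes all class atoms of that input false.*

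This covers rules of the form used in the rotated-digit example. The proofs are in Appendix B.

## 4 Limits of Efficient Learning

We now allow any finite set $\Gamma$ of nonempty Boolean relations that contains the labels $\{0\}$ and $\{1\}$. An example is a relation of $\Gamma$ applied to a tuple of atoms. Realizability and error are defined as before.

A relation $R$ is *increasing* if every tuple of $R$ stays in $R$ when a $0$ is changed to $1$ at a coordinate that is not constant on $R$. *Decreasing* relations are defined symmetrically. The language $\Gamma$ is *one-sided* if all its relations are increasing or all are decreasing. Implication is neither increasing nor decreasing.

**Assumption $\mathrm{LWE}_\beta$** ($0<\beta<1$). There are a modulus $16\le M\le\operatorname{poly}(n)$ and a distribution $\chi$ on the integers in $[-M/16,M/16]$ with the following property. Draw $s$ uniformly from $\{0,1\}^n$. No algorithm with running time $2^{o(n^\beta)}$ distinguishes, with advantage $1/3$, independent samples
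$$(a,\ a\cdot s+\xi\bmod M),\qquad a\text{ uniform in }\mathbb Z_M^n,\quad \xi\sim\chi,$$
from uniform samples.

This is LWE (Regev, 2009) with a binary secret. For suitable Gaussian noise, binary secrets lose only a logarithmic factor in the dimension (Brakerski et al., 2013). The assumption is conjectured to hold for every $\beta<1$.

**Theorem 3.** *Assume $\mathrm{LWE}_\beta$, and suppose that $\Gamma$ is not one-sided. There is $c_\Gamma>0$ such that no learner for $\Gamma$ runs in time $2^{o(n^\beta)}$ at the parameters $d=n+1$, $\gamma=1/(14n)$ and $\varepsilon=c_\Gamma/n$.*

*Remarks.* Suppose that the assumption holds for all $\beta<1$. Then implications cannot be learned in time $\operatorname{poly}(d)\exp(\varepsilon^{-\alpha}\operatorname{polylog}\frac1{\gamma\varepsilon})$ for any $\alpha<1$. Theorem 2 attains $\alpha=1$. The lower bound covers every loss function and optimizer, and every form of output classifier.

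**Theorem 4.** *If $\Gamma$ is one-sided, then it is learnable in time $d\,\varepsilon^{-2}(1/\gamma)^{O_\Gamma(\log(1/\gamma))}$. If it is not, and $\mathrm{LWE}_\beta$ holds for some $\beta>0$, then it is not learnable in time $\exp(\operatorname{polylog}\frac d{\gamma\varepsilon})$.*

Both theorems are proved in Appendix C.

## 5 Related Work

**Learning with constraints.** Logic losses were developed by Xu et al. (2018), Fischer et al. (2019) and Li et al. (2023). Wang et al. (2023) bound the risk of learning with label constraints, and Chamon and Ribeiro (2020) study constrained learning through Lagrangian duality. Marconato et al. (2023) and Takemura et al. (2026) ask when constraints identify the intended concepts. Our concern is the running time needed to reach a good solution. Implications and Horn clauses also serve as training examples in invariant synthesis (Garg et al., 2014; Ezudheen et al., 2018).

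**Rational approximation in learning.** Newman's approximation was used to combine thresholds by Beigel et al. (1995). Klivans et al. (2004) and Klivans and Servedio (2008) used it to learn functions of a few halfspaces, and these are the closest earlier algorithms. See Patel and Vempala (2026) for recent work on polyhedra with a margin. Such algorithms predict the value of a whole formula. We must assign a value to each atom separately, and that value must work whether the atom is a premise or a conclusion. The game (2) and Theorem 1 supply this step, which is new to our knowledge.

**Relaxations and hardness.** Polynomial multipliers come from sum-of-squares optimization (Lasserre, 2001; Parrilo, 2003). Barak et al. (2017) round such relaxations by reweighting. Zwick (1998) rounds a Horn linear program by choosing among geometrically spaced thresholds. Our lower bound builds on the idea of expressing lattice decryption with thresholds (Klivans and Sherstov, 2009; Tiegel, 2023).

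## 6 Conclusion

At any fixed accuracy, noise-free Horn constraints on large-margin classifiers can be learned in quasi-polynomial time under every distribution. The algorithm is a theoretical one. We prove no noise tolerance for it, and we do not analyze gradient training.

Fixed-accuracy learning is not yet fully classified. Dual Horn languages follow from Theorem 2 by negating atoms. Boolean languages with NP-hard satisfiability are hard to approximate even on satisfiable instances (Khanna et al., 2001). Taking coordinate vectors as atoms therefore excludes a similar scheme for them, unless NP has randomized quasi-polynomial algorithms. By Schaefer's (1978) theorem, the remaining cases are 2-CNF and parity constraints, which we leave open.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $\ell=\lceil\log(1/\gamma)\rceil$ and $m=\lceil\log(1/\delta)\rceil$. Define
$$p_0(t)=\prod_{j=0}^{\ell}(1+2^jt),\qquad p=p_0^m .$$
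The degree is $\Delta=m(\ell+1)$, and $\|p\|_1\le2^{(\ell+1)\Delta}$.

Take $t\in[\gamma,1]$. Every factor satisfies $1+2^jt\ge\max(1,|1-2^jt|)$. For some $j\le\ell$ we have $2^jt\in[1,2)$. That factor is at least $2$ and at least $3|1-2^jt|$. Hence $p(t)^2\ge4^m$ and $p(-t)^2\le9^{-m}p(t)^2$. It follows that
$$u(t)\le9^{-m}\le\delta,\qquad 1-u(-t)=\frac{1+p(-t)^2}{q(t)}\le4^{-m}+9^{-m}\le2^{-m}\le\delta.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Taking $G=0$ gives $1\in\mathcal P_j$. Let $\mathbf e_0$ be the first coordinate vector of $\mathbb R^{n+1}$, so that $\mathbf e_0\cdot\bar w=1$.

Suppose that $G$ and $G'$ represent members of $\mathcal P_i$ and $\mathcal P_j$. Let $E$ and $E'$ be the rank-one projections onto the corresponding tensor powers of $\mathbf e_0$. The product of the two multipliers is represented by
$$G\otimes E'+E\otimes G'+G\otimes G'\succeq0 .$$
The trace of this matrix is $(1+\operatorname{tr}G)(1+\operatorname{tr}G')-1\le K^{i+j}-1$. This proves the product rule. Multiplying by $1\in\mathcal P_1$ gives the inclusions.

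For $l\le\Delta$, the power $(w\cdot x)^l$ is the inner product of $\bar w^{\otimes\Delta}$ with $(0,x)^{\otimes l}\otimes\mathbf e_0^{\otimes(\Delta-l)}$, a tensor of norm at most $1$. Thus $p(\pm w\cdot x)=\langle T_\pm,\bar w^{\otimes\Delta}\rangle$ with $\|T_\pm\|\le\|p\|_1$. The matrix $T_+T_+^\top+T_-T_-^\top$ shows that $q_x\in\mathcal P_1$.

Finally, let $\phi(x)\in\{0,1\}$ indicate that $x$ is false under $w^*$, with $\phi(\bot)=1$. A satisfied Horn clause has $\phi(y)\le\sum_j\phi(x_j)$. Lemma 1 gives $|u_x(w^*)-\phi(x)|\le\delta$ on its atoms. At $w^*$, the last factor of $g_c$ is therefore at least $3k\delta-(k+1)\delta\ge\delta$. Every $q_x$ is at least $1$, so $g_c(w^*)\ge1$. $\blacksquare$

### A.3 Proof of Theorem 1

**(a)** Let $A$ attain $v_i(x)\ge0$. Take any $B\in\mathcal P_{J-b_{i+1}}\subseteq\mathcal P_{J-b_i}$. Then
$$\Lambda(AB\pi_{x,i+1})=\Lambda(AB\pi_{x,i})+3(b_{i+1}-b_i)\,\Lambda(ABq_x)\ge1,$$
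because $ABq_x\in\mathcal P_{J+1}$ and $\Lambda$ certifies $1$. Since $A\in\mathcal P_{b_{i+1}}$, the claim follows.

**(b)** Let $A_j\in\mathcal P_{b_i}$ attain $v_i(x_j)\ge0$, and put
$$A=\prod_{j=1}^rA_jq_{x_j}\in\mathcal P_{k(b_i+1)}=\mathcal P_{b_{i+1}} .$$
Fix any $B\in\mathcal P_{J-b_{i+1}}$, and define
$$B_j=B\,q_y\prod_{l\ne j}A_lq_{x_l}.$$
The order of $B_j$ is at most
$$J-b_{i+1}+1+(k-1)(b_i+1)=J-b_i .$$
So $B_j$ is a legal reply to $A_j$ in the game defining $v_i(x_j)$.

The recursion for $\theta_i$ gives
$$\theta_{i+1}-u_y=\Big(\sum_ju_{x_j}-u_y+3k\delta\Big)+\sum_j(\theta_i-u_{x_j})+(k-r)\theta_i .$$
Multiplying by $ABq_y/\delta$ yields the polynomial identity
$$AB\,\pi_{y,i+1}=\Big(B\prod_jA_j\Big)g_c\;+\;\sum_jA_jB_j\,\pi_{x_j,i}\;+\;\frac{(k-r)\theta_i}{\delta}\,ABq_y .$$
Apply $\Lambda$ to the right side.

- The first term is at least $1$, because $B\prod_jA_j\in\mathcal P_J$ and $g_c$ is certified.
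- Each term of the sum is nonnegative, by the choice of $A_j$.
- The last term is nonnegative, because $ABq_y\in\mathcal P_{J+1}$.

As $B$ was arbitrary, $v_{i+1}(y)\ge1$. The argument includes the case $r=0$, where $A=1$.

**(c)** The polynomial $\pi_{\bot,i+1}=(\theta_{i+1}-1)/\delta$ is a negative constant. Also, $\Lambda(AB)\ge1$ for all legal $A$ and $B$. $\blacksquare$

## B Proof of Theorem 2 and Its Corollaries

### B.1 Proof of Theorem 2

**Size bounds.** Let $Z=K(n+1)^\Delta$. The absolute entries of a positive semidefinite matrix sum to at most its dimension times its trace. Hence the members of $\mathcal P_j$ have coefficient $\ell_1$ norm at most $Z^j$, and $e_x$ and $q_x$ have norm at most $Z$. This norm is submultiplicative.

We have $\Delta=O(\log J\log(1/\gamma))$, $Z=n^{O(\Delta)}$ and $k\le J$. So some $N=n^{O(\kappa)}$, with $N\ge2$, bounds the number of monomials and the norms of all polynomials $Ag$ and $AB\pi_{x,i}$. The algorithm visits at most $2N^3+1$ functionals and reads at most $m_0=3N^3\rho$ examples.

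**Projection.** For $x,x'$ in the unit ball, the standard random projection bound (see Arriaga and Vempala, 2006) is
$$\Pr\big[\,|\Pi x\cdot\Pi x'-x\cdot x'|>\gamma/2\,\big]\le4e^{-c\gamma^2n},$$
with an absolute constant $c>0$. Apply it to $(w^*,w^*)$. Apply it also to $(x,x)$ and $(w^*,x)$ for every atom $x$ of the first $m_0$ examples.

We have $\log((k+1)m_0)=O(\kappa\log n+\log(1/\eta))$. Moreover, $\kappa\le J^2/\gamma$ and $\log n=O(\sqrt n)$. For large $C$, our choice of $n$ therefore makes the total failure probability at most $0.01$.

Outside this event, $\hat w=\Pi w^*/2$ lies in the unit ball. It satisfies all these projected examples with margin $\gamma/8$.

**Number of updates.** Let $\Lambda^*$ be evaluation at $\hat w$, so that $\|\Lambda^*\|^2\le N$. By Lemma 2, each update increases $\langle\Lambda,\Lambda^*\rangle$ by $A(\hat w)g(\hat w)\ge1$. It increases $\|\Lambda\|^2$ by at most $4+N^2$. After $U$ updates, Cauchy–Schwarz gives $U^2\le N\,U(4+N^2)$. Thus $U\le2N^3$, and the algorithm does not abort.

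**Generalization.** If $\Lambda$ fails to certify $1$ or $g_c$, then step 2 finds a value below $2$ and updates. The final $\Lambda$ therefore certifies $1$. Let $\mathcal G$ consist of the examples $c$ for which it certifies $g_c$.

Condition on $\Pi$. A functional that fails to certify more than an $\eta$ fraction of $\mathcal D$ survives $\rho$ fresh examples with probability at most $e^{-\eta\rho}$. A union bound over the visited functionals gives $\mathcal D(\mathcal G)\ge1-\eta$, except with probability $0.01$.

**The classifiers.** By step 4, $f_i(x)=1$ implies $v_i(x)\ge0$, and $v_i(x)\ge1$ implies $f_i(x)=1$. Theorem 1(a) then gives $f_i\le f_{i+1}$. Now take an example in $\mathcal G$.

- For a positive label, Theorem 1(b) shows that every $f_i$ accepts its head.
- For a denial, suppose that $f_i$ accepts all its premises, where $i\le L$. Then Theorem 1(b) gives $v_{i+1}(\bot)\ge1$, contradicting Theorem 1(c).
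- For a rule, Theorem 1(b) gives the propagation in (ii). If $f_i$ violates the rule, its head has $f_i(y)=0$ and $f_{i+1}(y)=1$. By monotonicity, this happens for at most one $i$.

**Running time.** In step 2, $\Lambda(Ag)$ is affine in $G$, so its minimum is determined by a smallest eigenvalue. The payoff in (2) is affine in each player's matrix. Dualizing the inner minimum gives a semidefinite program. All dimensions and magnitudes are $N^{O(1)}$, and constant additive accuracy suffices. Both computations therefore take time $N^{O(1)}$.

The total time is $d\,\eta^{-1}n^{O(\kappa)}$. The inequality $y^t\le t^te^y$ for $y,t>0$ gives $(\log\frac1\eta)^{O(\kappa)}\le\kappa^{O(\kappa)}/\eta$. Together with $\log\kappa=O(\log(J/\gamma))$, this yields the stated bound.

**Choosing a level.** Take $L=\lceil2/\varepsilon\rceil$ and $\eta=\varepsilon/4$. The average error of $f_1,\dots,f_L$ is at most $\eta+1/L\le3\varepsilon/4$. With $O(\varepsilon^{-2}\log L)$ fresh examples, we estimate all their errors within $\varepsilon/8$ with probability $0.99$. The classifier with the best estimate then has error at most $\varepsilon$. Finally, $J=L+1$ when $k=1$, and $J\le k^{L+2}$ when $k\ge2$. $\blacksquare$

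### B.2 Proof of Corollary 1

With probability at least $1-C_0\eta$, every node of the derivation lies in $\mathcal G$. In that case, induction on depth using (i), (ii) and monotonicity gives $f_i(x)=1$. $\blacksquare$

### B.3 Proof of Corollary 2

Let $t_c(x)$ be the logit of class $c$ minus the largest other logit. It is computed by a ReLU network of fixed size and bounded weights. On the data, $|t_c|\ge\gamma$, and its sign is the truth value of the class atom.

Choose a constant $W$ that exceeds all absolute preactivations by at least $1$. Apply Lemma 1 with both parameters equal to $c_0\gamma$. On $[-W,W]$, the function $t\,(1-u(t/W))$ is within $Wc_0\gamma$ of $\max(t,0)$. For a small enough constant $c_0$, substituting it for every activation changes $t_c$ by at most $\gamma/2$.

We claim that each unit is now a ratio of polynomials in $x$, with denominator at least $1$, degree $\operatorname{polylog}(1/\gamma)$ and coefficient norm $\exp(\operatorname{polylog}(d/\gamma))$. This follows by induction over the fixed number of units. For a sum, multiply the denominators. For an activation applied to $F/H$, multiply its numerator and denominator by $H^{2\Delta+1}$.

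On the data, the final numerator has the sign of $t_c$ and absolute value at least $\gamma/2$. Represent the atom $(x,c)$ by the monomials of $x$ in block $c$, scaled by a common factor into the unit ball. The resulting distribution is linearly realizable, with dimension and inverse margin $\exp(\operatorname{polylog}(d/\gamma))$. So Theorem 2 applies within the claimed time.

To obtain a single class, replace each example, with probability $1/2$, by the denial $(x,c)\wedge(x,c')\to\bot$. Here $x$ is a random input of the example, and $c\ne c'$ are random classes. Learn this mixture to error $\varepsilon'$. Output a class when it is the only accepted one, and abstain otherwise.

This predictor agrees with the learned atom values unless some input of the example has two accepted classes. That event has probability $O(\varepsilon')$. A sufficiently small constant $\varepsilon'$ completes the proof. $\blacksquare$

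## C Proofs of Theorems 3 and 4

### C.1 Expressing an Implication

**Lemma 3.** *Suppose that $\Gamma$ is not one-sided. Then some finite set of $\Gamma$-constraints, on variables $P,Q$ and auxiliary variables, entails $P\to Q$. It has a solution with $P=Q=0$ and a solution with $P=Q=1$.*

*Proof.* Take $R\in\Gamma$ that is not increasing. There are $\alpha\in R$ and a nonconstant coordinate $i$ with $\alpha_i=0$ such that flipping this coordinate leaves $R$. Choose $\alpha'\in R$ with $\alpha'_i=1$ at minimum Hamming distance from $\alpha$. The two tuples also differ at some $j\ne i$.

Use labels to fix every coordinate on which $\alpha$ and $\alpha'$ agree. Both remain solutions. By minimality, $\alpha'$ is the only solution whose $i$th coordinate is $1$.

If $\alpha'_j=1$, coordinates $i$ and $j$ serve as $P$ and $Q$, and we are done. Otherwise we have constraints that entail $P\to\neg Y$ and allow $(P,Y)=(0,1)$ and $(1,0)$.

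Apply the symmetric argument to a relation that is not decreasing. It either proves the lemma directly, or gives constraints that entail $\neg Y\to Q$ and allow $(Y,Q)=(1,0)$ and $(0,1)$. In the remaining case, join the two sets of constraints at $Y$. $\blacksquare$

Across the two solutions of Lemma 3, each auxiliary variable agrees with one of $0$, $1$, $P$ and $\neg P$.

### C.2 Proof of Theorem 3

**Atoms.** For $a\in\{0,\dots,M-1\}^n$ and $-1\le j\le4n+1$, let
$$x(a,j)=\frac1{\sqrt{3n}}\Big(\frac aM,\ -\frac j{4\sqrt n}\Big),\qquad w^*=\frac{(s,\sqrt n)}{\sqrt{2n}} .$$
Both vectors lie in the unit ball. With $T=a\cdot s/M\in[0,n)$, we have
$$w^*\cdot x(a,j)=\frac{T-j/4}{\sqrt6\,n}. \tag{3}$$

**Examples.** For each $a$, consider the following list.

- The positive label on $x(a,-1)$ and the negative label on $x(a,4n+1)$.
- For each *link* $j=-1,\dots,4n$, the constraints of Lemma 3 with $P=x(a,j)$ and $Q=x(a,j+1)$. Auxiliary variables of types $1$, $0$, $P$ and $\neg P$ are replaced by $x(0,-1)$, $-x(0,-1)$, $x(a,j)$ and $-x(a,j)$, respectively.

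The list has $S=O_\Gamma(n)$ positions. It entails a chain of implications from a true atom to a false one. Hence, for every $a$, every classifier violates at least one position.

To generate an example, choose a position uniformly. For the two end labels, take $a$ uniform. For a position in link $j$, read challenge samples $(a,z)$ until
$$\Big(\frac zM-\frac j4\Big)\bmod1\ \in\ \Big[\frac12,\frac34\Big), \tag{4}$$
and use that $a$.

The value $z$ is uniform in both challenge distributions, unless $s=0$, which has probability $2^{-n}$. Each trial thus succeeds with probability at least $1/8$. Capping the trials at $n$ per example changes a run of length $2^{o(n)}$ with probability $o(1)$.

**Uniform challenge.** Here $z$ is independent of $a$, so $a$ is uniform at every position. Every classifier therefore has error at least $1/S$.

**LWE challenge.** Condition (4) and $|\xi|\le M/16$ imply
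$$(T-j/4)\bmod1\ \in\ [7/16,\,13/16].$$
So $T$ is at distance at least $3/16$ from the interval $[j/4,(j+1)/4]$. By (3), the atoms $x(a,j)$ and $x(a,j+1)$ have the same truth value. Their margin is at least $3/(16\sqrt6\,n)\ge1/(14n)$.

The auxiliary atoms also have this margin, and they take the values of the corresponding solution in Lemma 3. The end labels hold with this margin as well. The distribution is therefore $1/(14n)$-realizable.

**The distinguisher.** Choose $c_\Gamma$ so that $c_\Gamma/n\le1/(2S)$. Run the learner on the generated examples, cutting off any computation that exceeds its time bound and using the default output $0$. Estimate the error of its classifier within $1/(5S)$, using $\operatorname{poly}(n)$ fresh examples. Answer "LWE" if the estimate is below $3/(4S)$.

This test has advantage $0.9-o(1)$. A learner with running time $2^{o(n^\beta)}$ would therefore contradict $\mathrm{LWE}_\beta$. $\blacksquare$

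### C.3 Proof of Theorem 4

Suppose that all relations are decreasing. Each is then a conjunction of labels and denials. The labels fix its constant coordinates. The denials correspond to the minimal excluded tuples on the other coordinates.

Let $C_1$ bound the number of these clauses per relation. Replace each example by a uniformly random one of its clauses. If it has none, use a tautology $x\to x$. Apply Theorem 2 with $L=1$ and $\eta=\varepsilon/C_1$.

By part (i), $f_1$ violates at most an $\eta$ fraction of these clauses. It therefore violates at most an $\varepsilon$ fraction of the original examples. Since $J=O_\Gamma(1)$, the running time is as claimed.

For increasing relations, negate all atoms and flip every bit of every tuple, which makes the relations decreasing. Learn $f$ as above, and output $x\mapsto1-f(-x)$.

If $\Gamma$ is not one-sided, a quasi-polynomial learner would take time $\exp(\operatorname{polylog}n)$ at the parameters of Theorem 3. This contradicts that theorem. $\blacksquare$
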